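\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Single Hyperplane Hierarchy for Nearest Neighbor Lookup\\ and $k$-Means at Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate a hierarchical clustering can be when a new point must be placed in it by logarithmically many hyperplane tests. For any $n$ points in $\R^d$ we construct one random hyperplane tree that has, for every $k$, a level of depth $O(\log k)$ with $O(k)$ cells in expectation and with expected cost $O(\log^2 k)$ times the optimal $k$-means cost. For any fixed $\eta>0$, a single tree attains $O(k)$ cells and the factor $O(\log^{2+\eta}k)$ for all $k$ at once. The same construction, in expected time $O(nd\log n)$ and expected linear space, answers any fixed query by one descent, with a point whose expected distance is $O(\log n)$ times the nearest neighbor distance. The factors $\log^2 k$ and $\log n$ are optimal for hyperplane trees of logarithmic depth and linear size. Finally, we show that such accuracy is incompatible with Dasgupta's objective. On some nonnegative unit vectors, every hyperplane tree of logarithmic depth and linear size loses a polynomial factor either in Dasgupta's cost or in lookup accuracy.
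\end{abstract}

\section{Introduction}

A system that sorts incoming content into many categories has to balance accuracy against lookup time. A flat clustering with $k$ centers finds the best center for a new point with $k$ distance computations. A hierarchy whose splits are hyperplanes needs only one inner product per level, and it can be read at a coarse granularity or a fine one. How much accuracy must be given up for logarithmic lookups, if one hierarchy has to serve every granularity? We answer this question in the worst case.

Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta~\cite{doshi} build such hierarchies for spam detection and use them in three ways. They classify a point by the neighbors found in one descent. They flag a point as anomalous when those neighbors are far away. They also use the hierarchy in place of flat $k$-means, and report comparable purity with $O(\log k)$ rather than $O(k)$ work per lookup. The evidence for all three uses is experimental. Their theorems concern a different quantity, Dasgupta's cost~\cite{dasgupta}, which serves as a proxy for the quality of the tree.

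A direct guarantee faces two obstacles. First, a shallow tree must make balanced cuts, and a balanced cut may separate a query from its nearest center. The query then needs a substitute, and the substitute must not deteriorate over the many cuts that follow. Second, the cuts that produce ten clusters are also the first cuts on the way to a million clusters. They must resolve the coarse structure with few cells and still do little damage to every finer structure.

\subsection{Our contributions}

Let $\OPT_k$ be the optimal $k$-means cost. Our upper bounds hold for arbitrary Euclidean data, and their constants do not depend on the dimension or on the spread of the points.

(1) \emph{One hierarchy for every $k$} (Theorem~\ref{thm:kmeans}). In expected polynomial time we build a hyperplane tree that has, for each $k$, a level of depth $O(\log k)$, expected size $O(k)$ and expected cost $O(\log^2k)\OPT_k$. For fixed $\eta>0$, a variant has size $O_\eta(k)$ and cost $O_\eta(\log^{2+\eta}k)\OPT_k$ for all $k$ simultaneously, with probability at least $3/4$.

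(2) \emph{A guarantee for every query} (Theorem~\ref{thm:main}). Given any ordered list of $n$ points, the tree is built in expected time $O(nd\log n)$. For any query chosen independently of the tree, and any $k$, the point held after $O(\log k)$ tests is in expectation at most $O(\log k)$ times as far away as the nearest of the first $k$ points. This yields error bounds for classification and anomaly detection.

(3) \emph{A matching lower bound} (Theorem~\ref{thm:lower}). Even for one value of $k$, and however its hyperplanes are chosen, a tree of depth $O(\log k)$ with $O(k)$ leaves can be forced to pay $\Omega(\log^2k)\OPT_k$. The factor in (2) is optimal for the same class of trees.

(4) \emph{Dasgupta's cost is not a valid proxy in the worst case} (Theorem~\ref{thm:conflict}). In the dot product model of~\cite{doshi}, there are inputs on which every hyperplane tree of depth at most $n^{1/4}$ that stores at most $n^{13/12}/12$ points loses a factor $\Omega(n^{1/12})$, either in Dasgupta's cost or on a constant fraction of a fixed set of queries.

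\section{Related Work}

Hierarchies that are competitive at every $k$ were introduced for $k$-center by Dasgupta and Long~\cite{dl}, and were developed for $k$-median by Plaxton~\cite{plaxton} and Lin et al.~\cite{lin}. They attain constant factors with exactly $k$ clusters, but their splits need not be hyperplanes and their depth need not be logarithmic. Cohen-Addad et al.~\cite{ca} use random quadtrees for hierarchical $k$-median, with a factor that depends on the spread of the data.

The results closest to ours come from explainable clustering~\cite{dfmr}, where splits are parallel to the axes. For one given $k$, Makarychev and Shan~\cite{ms} obtain $(1+\delta)k$ leaves in expectation and a pointwise factor $O(\delta^{-1}\log^2k\log\log k)$. They prove a lower bound $\Omega(\delta^{-1}\log^2k)$ for axis-parallel trees and small $\delta$. Their trees have fewer leaves and simpler splits than ours. However, they serve a single $k$ and can have depth linear in $k$, and Deng et al.~\cite{deng} show that the depth of axis-parallel trees cannot be reduced in general. With general hyperplanes we obtain logarithmic depth, handle all $k$ in one tree and remove the $\log\log k$ factor. Copying the centers that lie near a cut is an idea we take from~\cite{ms} and from spill trees~\cite{spill}.

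Random projection trees and their relatives~\cite{df,verma} have quantization error $k^{-1/O(d_0)}$ on data of intrinsic dimension $d_0$. Such rates do not compare the tree with the optimum for the given data. Dasgupta and Sinha~\cite{ds} bound the probability that one descent misses the exact nearest neighbor, in terms of a potential that depends on the data and the query. Bazzani and Dasgupta~\cite{bd} show that this kind of search can fail for $k$-d trees, and \cite{dong,kpw} study how to learn the partition. Our optimality claims concern hyperplane trees only, not general nearest neighbor data structures.

Our lower bound uses noise stability, as do lower bounds for locality sensitive hashing~\cite{owz}. Its main step adapts the argument of Lov\'asz and Simonovits~\cite{ls} that derives conductance from isoperimetry.

\section{Proposed Solution}
\label{sec:algo}

A \emph{hyperplane tree} is a binary tree with an affine function $f$ at each internal node. A point $x$ goes right if $f(x)>0$ and left otherwise. We identify a node with its \emph{cell}, the convex set of points that reach it.

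The input is a sequence of distinct \emph{centers} $c_1,\dots,c_n\in\R^d$ and a parameter $\gamma\in[0,1]$. The case $\gamma=0$ gives the bounds in expectation, and $\gamma>0$ gives the simultaneous bounds. Center $c_i$ has \emph{weight} $i^{-2}$, and we put
\[
h_i=1+\ln i,\qquad \varepsilon_i=h_i^{-1-\gamma},\qquad t(i)=\min\{t:4^t>i\}\le h_i .
\]
Each node $A$ has an \emph{anchor}, which is the center it returns as its answer. During the construction it also has a \emph{list} of centers that remain to be handled. The total weight of the list is $W(A)$.

We use two splitting rules. Each specifies a random affine function $f$, a \emph{strength} $\lambda\ge1$ and a \emph{scale} $\sigma(x)>0$. Both are called \emph{cuts}.

\begin{enumerate}
\item \texttt{Split}, with pivots $v\ne v'$. Let $R=\|v-v'\|$. Draw $g\sim N(0,I_d)$ and $\xi\sim N(0,1)$, and set
\[
f(x)=\ip{g}{x-v}+\xi R,\qquad \lambda=1,\qquad \sigma(x)=\sqrt{\|x-v\|^2+R^2}.
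\]
Both children keep the anchor of their parent.

\item \texttt{Duel}, of strength $\lambda\ge4$, between the anchor $a$ and a challenger $b$. If $a=b$, nothing is done. Otherwise let $R=\|a-b\|$, $u=(b-a)/R$ and $o=(a+b)/2$. Draw a standard Gaussian vector $g$ in $u^\perp$ and a uniform $\xi\in[-1,1]$, and set
\[
f(x)=\ip{\lambda u+g}{x-o}+\xi R,\qquad \sigma(x)=\max\{\|x-a\|,\|x-b\|\}.
\]
The left child has anchor $a$ and the right child has anchor $b$.
\end{enumerate}

At every cut, a listed center $c_i$ passes to the list of the child on its own side of the hyperplane. It is also \emph{copied} to the other child if
\begin{equation}\label{eq:copy}
|f(c_i)|\le\varepsilon_i\lambda\,\sigma(c_i).
\end{equation}

A duel is a noisy perpendicular bisector. The noise makes it unlikely that the hyperplane passes near a given center, but it can give a query the worse of the two anchors. To keep these errors from accumulating, we bring back old anchors on a fixed schedule.

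Define sequences $J_0=(0)$ and $J_{j+1}=J_jJ_j(j+1)$. Their limit $0,0,1,0,0,1,2,\dots$ is the pattern of the restart schedule in~\cite{luby}. Its $t$-th term $j(t)$ is the \emph{order} of stage $t$. The \emph{block} $B_t$ consists of the $2^{j(t)+1}-1$ consecutive stages that end with $t$. Any two blocks are nested or disjoint. Every block of order $j$ lies in a \emph{parent} block of order $j+1$, which consists of two blocks of order $j$ and one final stage. All duels in stage $t$ have strength $\lambda_t=4(j(t)+1)^2$. Blocks of equal order are disjoint, so at most $T2^{-j}$ of the first $T$ stages have order $j$. Hence
\begin{equation}\label{eq:avg}
\sum_{t\le T}\lambda_t=O(T).
\end{equation}

Algorithm~\ref{alg:main} builds the tree top-down, using the constant $\kappa$ of Lemma~\ref{lem:balance}. To answer a query $x$ at level $t$, we descend to its level-$t$ cell and return the anchor of that cell, denoted $a_t(x)$.

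\begin{algorithm}[t]
\caption{Hierarchy with anchors}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{MakeTree}{$c_1,\dots,c_n$}
\State Level $0$ is the root, with anchor $c_1$ and list $\{c_2,\dots,c_n\}$.
\For{$t=1,\dots,t(n)$}
  \While{some leaf $A$ has $W(A)>16^{-t}$}
    \State \Call{Reduce}{$A$}
  \EndWhile
  \For{each current leaf $A$} \Comment{the closing duel}
    \State Duel in $A$, with the anchor of its level-$(t-|B_t|)$ ancestor as challenger.
  \EndFor
  \State The current leaves, with their lists, form level $t$.
\EndFor
\EndProcedure
\Procedure{Reduce}{$A$}
\If{some listed center $c$ has weight at least $W(A)/24$}
  \State Duel in $A$ with challenger $c$, and delete $c$ from the resulting lists.
\Else
  \Repeat
    \State Draw $v,v'$ independently from the list, in proportion to weight.
    \State If $v\ne v'$, draw a split with pivots $v,v'$.
  \Until{$v\ne v'$ and both children would have weight at most $(1-\kappa)W(A)$}
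  \State Apply the split. Then duel in each child with challenger $v$.
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Preliminaries}

The letter $C$ denotes absolute constants and $C_p$ denotes constants that depend only on $p$. Their values may change from line to line. Running times count arithmetic operations and draws of scalar random variables.

For a finite set $V\subset\R^d$ and a partition $\mathcal P$ of $\R^d$, let
\[
\mathrm{cost}_V(\mathcal P)=\sum_{A\in\mathcal P}\ \min_{z\in\R^d}\sum_{x\in V\cap A}\|x-z\|^2 .
\]
Then $\OPT_k(V)$ is the least cost of a partition into at most $k$ arbitrary parts.

The lower bounds use the following standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see~\cite{bl}).
\item[(F2)] Suppose a probability measure $\mu$ has density proportional to $e^{-\|x-z\|^2/(2s^2)}$ times a log-concave function. Then its variance in every direction is at most $s^2$~\cite{bl}. Moreover, every Lipschitz function $F$ satisfies $\min_{b\in\R}\E_\mu|F-b|\le Cs\,\E_\mu\|\nabla F\|$~\cite{bakry}.
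\item[(F3)] Intersections of at most $H$ halfspaces cut out at most $(N+1)^{(d+1)H}$ subsets of any $N$ points in $\R^d$. If a class of sets cuts out at most $\Pi$ subsets of any $N$ points, then on $N$ independent samples the expected largest difference between frequency and probability is at most $C\sqrt{\ln(2\Pi)/N}$~\cite{devroye}.
\end{itemize}

\subsection{Using Splits and Duels}

We first show that \textsc{Reduce} finds a balanced split quickly.

\begin{lemma}\label{lem:balance}
There is an absolute constant $\kappa\in(0,1/24]$ such that each trial in \textsc{Reduce} is accepted with probability at least $\kappa$.
\end{lemma}

\begin{proof}
Draw two more centers $c,c'$ in the same way as $v,v'$, and consider the event
\[
\|c-v\|\le\|v-v'\|\le\|c-c'\| .
\]
Given any four points, there are four ways to name them so that a fixed closest pair is $\{c,v\}$. Exchanging $c$ with $v$ and $c'$ with $v'$ exchanges the last two distances, so at least two of these namings satisfy the event. By exchangeability its probability is at least $2/24$. Every center has less than $1/24$ of the weight, so $\Pr[v=v']<1/24$. Thus, with probability at least $1/24$, the event holds and $R=\|v-v'\|>0$.

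In that case consider $y=(c-v,R)$ and $y'=(c'-v,R)$ in $\R^{d+1}$. They span a parallelogram of area at least $R\|c-c'\|$. Also $\|y\|\le\sqrt2R$ and $\|y'\|\le(1+\sqrt2)\|c-c'\|$. The sine of their angle is therefore at least $1/4$. So $f(c)/\sigma(c)$ and $f(c')/\sigma(c')$ are jointly standard Gaussian with correlation at most $\sqrt{15}/4$ in absolute value. With probability at least an absolute constant $\kappa_0>0$, the first exceeds $1$ and the second is below $-1$.

Let $w_\pm$ be the fraction of the weight on centers with $\pm f>\sigma$, and set $w_\pm=0$ if $v=v'$. We have shown that $\E[w_+w_-]\ge\kappa_0/24$. With $\kappa=\kappa_0/48$, it follows that $w_+w_-\ge\kappa$ with probability at least $\kappa$. Since $\varepsilon_i\le1$, the centers counted by $w_\pm$ are not copied. The trial is then accepted.
\end{proof}

Lists only shrink along a path, and each call of \textsc{Reduce} multiplies their weight by at most $1-\kappa$. The root has weight below $1$, and every level-$t$ cell has weight at most $16^{-t}$. This has two consequences.
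\begin{itemize}
\item[(P1)] A stage makes at most $m=2\lceil\kappa^{-1}\ln16\rceil+1$ cuts on any path.
\item[(P2)] A level-$t$ list contains only centers $c_i$ with $i\ge4^t$. So $c_i$ is in no list after stage $t(i)$.
\end{itemize}
We divide each stage into $m$ \emph{slots}. In each of the first $m-1$ slots, every leaf performs its next split or duel from \textsc{Reduce}, if it has one. The last slot holds the closing duels. Let $\mathcal F_e$ be the history up to and including slot $e$.

A point $x$ \emph{loses} a center $c$ at a cut if $c$ is in the list of the cell of $x$, but is neither passed nor copied to the child that contains $x$.

\begin{lemma}\label{lem:cut}
Fix $x\in\R^d$ and $c=c_i$, and let $r=\|x-c\|$. Conditioned on the earlier slots, a cut of strength $\lambda$ in a cell that lists $c$ satisfies, for every $p\ge1$,
\[
\Pr[c\text{ is copied}]\le C\lambda\varepsilon_i,\qquad
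\E\big[\sigma(c)^p\,\one\{x\text{ loses }c\}\big]\le C_p\,\lambda\varepsilon_i\,(r/\varepsilon_i)^p .
\]
\end{lemma}

\begin{proof}
An accepted split is a trial conditioned on an event of probability at least $\kappa$. This increases nonnegative expectations by a factor of at most $1/\kappa$. So we may fix the pivots and ignore the acceptance test. Write $\sigma=\sigma(c)$, which is now deterministic.

The values $f(x)$ and $f(c)$ depend on $g$ only through its projection onto a subspace of dimension at most two. Let $\Gamma$ be the norm of that projection. Then $|f(x)-f(c)|\le\lambda(1+\Gamma)r$. We claim that for $s>0$ and $j\ge0$,
\begin{equation}\label{eq:small}
\Pr\big[|f(c)|\le s,\ \Gamma\ge j\big]\le 6e^{-j^2/4}s/\sigma .
\end{equation}
At points of norm at least $j$, the density of the projection is at most $2e^{-j^2/4}$ times the density it would have if $g$ were replaced by $\sqrt2g$. Let $f^*$ be $f$ after this replacement. It suffices to prove that $\Pr[|f^*(c)|\le s]\le3s/\sigma$.

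For a split, this holds because $f^*(c)$ is Gaussian with variance at least $\sigma^2$. For a duel, let $z=\ip{u}{c-o}$ and let $y$ be the distance from $c$ to the line through $a$ and $b$. Then
\[
f^*(c)=\lambda z+\xi R+\sqrt2\,yG,\qquad G\sim N(0,1),
\]
and $\max\{R,y,|z|\}\ge\sigma/3$. If the maximum is $R$, the randomness of $\xi$ gives the bound $s/R$. If it is $y$, the randomness of $G$ gives $s/y$. Suppose it is $|z|$. We may assume $s<|z|$. Since $|\lambda z+\xi R|\ge3|z|$, the Gaussian term must fall in an interval of length $2s$ at distance at least $2|z|$ from zero. A centered Gaussian density of any variance is at most $1/|w|$ at $w$, so the probability is at most $s/|z|$. This proves~\eqref{eq:small}.

The first assertion is~\eqref{eq:small} with $j=0$ and $s=\varepsilon_i\lambda\sigma$. If $x$ loses $c$, the two points lie on opposite sides and~\eqref{eq:copy} fails, so
\[
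\varepsilon_i\lambda\sigma<|f(c)|\le\lambda(1+\Gamma)r .
\]
With $j\le\Gamma<j+1$, this is possible only if $\sigma\le(j+2)r/\varepsilon_i$. By~\eqref{eq:small}, this range of $\Gamma$ contributes at most
\[
6e^{-j^2/4}\lambda(j+2)r\,\sigma^{p-1}\le6e^{-j^2/4}(j+2)^p\,\lambda\varepsilon_i(r/\varepsilon_i)^p .
\]
Summing over $j=0,1,\dots$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:duel}
Fix $x$. A duel of strength $\lambda$ between $a$ and $b$ gives $x$ an anchor at distance at most $Z\min\{\|x-a\|,\|x-b\|\}$, where $Z\ge1$ is determined by the duel and $\E Z^p\le1+C_p/\lambda$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Take $Z=1$ if $a=b$. Otherwise write $\ip{g}{x-o}=yG$, where $y$ is the distance from $x$ to the line through $a$ and $b$. Here $G$ is standard Gaussian, or $G=0$ if $y=0$. Let $\alpha\le\beta$ be the distances from $x$ to the two contestants. Then $y\le\alpha$, $R\le\alpha+\beta$ and
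\[
|\ip{u}{x-o}|=\frac{\beta^2-\alpha^2}{2R}\ge\frac{\beta-\alpha}2 .
\]
If $x$ receives the farther contestant, then $\lambda(\beta-\alpha)/2\le\alpha|G|+\alpha+\beta$. Since $\lambda\ge4$, this gives $\beta\le Z\alpha$ with $Z=1+(8+4|G|)/\lambda$. By convexity, $Z^p\le1+(9+4|G|)^p/\lambda$.
\end{proof}

Applying Lemma~\ref{lem:duel} to every duel on a path would lose a factor exponential in the depth. The closing duels reduce this loss to a constant.

\begin{lemma}\label{lem:memory}
Fix $x$, a slot $e$ in stage $\tau$, and a level $t\ge\tau$. Let $\Delta_e$ be the distance from $x$ to its anchor just after slot $e$. Then for every $p\ge1$,
\[
\E\big[\|x-a_t(x)\|^p\mid\mathcal F_e\big]\le C_p\Delta_e^p .
\]
The same holds from the start of the algorithm, with $\tau=0$ and $\Delta_e=\|x-c_1\|$.
\end{lemma}

\begin{proof}
Partition $I=\{\tau+1,\dots,t\}$ into the maximal blocks contained in $I$ and the remaining single stages. The parent of a maximal block contains $\tau$ or $t+1$, so there are at most four maximal blocks of each order. A remaining stage $s$ has $\tau\in B_s$, so there is at most one remaining stage of each order.

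Follow the distance from $x$ to its anchor through this partition. The closing duel at the end of a maximal block uses, as challenger, the anchor that $x$ held just before the block. So the whole block multiplies the distance by at most the factor $Z$ of that one duel. A remaining stage multiplies it by at most the product of the factors of its $m$ slots, where $Z=1$ for a slot without a duel. The same is true for the rest of stage $\tau$.

Hence $\|x-a_t(x)\|\le\Delta_e\prod Z$, with the product taken over a deterministic set of slots after $e$. At most $2m+4$ of them belong to stages of any one order $j$. Apply Lemma~\ref{lem:duel} conditionally, from the last slot to the first. The $p$-th moment of the product is at most
\[
\prod_{j\ge0}\Big(1+\frac{C_p}{4(j+1)^2}\Big)^{2m+4}<\infty. \qedhere
\]
\end{proof}

\subsection{Size of the Hierarchy}

\begin{lemma}\label{lem:size}
Let $M_t$ be the number of cells in level $t$. Then $\E M_t\le C4^t$. If $\gamma>0$, then with probability at least $7/8$ we have $M_t\le C2^{4/\gamma}4^t$ for all $t$. The expected build time is $O(nd\,h_n)$.
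\end{lemma}

\begin{proof}
Let $N_i$ be one plus the number of times $c_i$ is copied anywhere in the tree. At any moment at most $N_i$ leaves list $c_i$. A slot of stage $s$ multiplies the running value of $N_i$ by $1+F$, where $0\le F\le1$. By Lemma~\ref{lem:cut}, the conditional mean of $F$ is at most $C\lambda_s\varepsilon_i$. For real $p\ge1$, convexity gives $(1+F)^p\le1+2^pF$. Using (P2) and~\eqref{eq:avg},
\begin{equation}\label{eq:copies}
\E N_i^p\le\exp\Big(C2^p\varepsilon_i\sum_{s\le t(i)}m\lambda_s\Big)\le\exp\big(C2^ph_i^{-\gamma}\big).
\end{equation}

Let $U_s$ be the number of level-$(s-1)$ cells of weight above $16^{-s}$. All other cells undergo only the closing duel in stage $s$. So $M_s\le2M_{s-1}+2^mU_s$, and therefore
\begin{equation}\label{eq:cells}
M_t\le2^t+2^m\sum_{s=1}^t2^{t-s}U_s .
\end{equation}
By (P2), $U_s\le16^s\sum_{i\ge4^{s-1}}N_i/i^2$. In this range $h_i\ge s$, and the sum of $i^{-2}$ is at most $8\cdot4^{-s}$. Take $p=1+\gamma\log_2s$, so that $2^ph_i^{-\gamma}\le2$. Minkowski's inequality and~\eqref{eq:copies} give $(\E U_s^p)^{1/p}\le C_14^s$ for an absolute constant $C_1$. In particular $\E U_s\le C_14^s$, and~\eqref{eq:cells} gives the first claim.

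For $\gamma>0$, Markov's inequality gives
\[
\Pr\big[U_s>2^{4/\gamma}C_14^s\big]\le2^{-4p/\gamma}\le s^{-4}/16 .
\]
These probabilities sum to less than $1/8$, and~\eqref{eq:cells} gives the second claim.

By Lemma~\ref{lem:balance}, a cut on a list of length $l$ takes expected time $O(d(l+1))$. In each slot, the number of leaves and the total length of their lists are both $O(n)$ in expectation. There are $O(h_n)$ slots. Locating ancestors for the closing duels takes $O(\sum_t tM_t)$ further time, which is $O(nh_n)$ in expectation.
\end{proof}

\subsection{Nearest Neighbor Classification and Anomaly Detection}

\begin{theorem}\label{thm:main}
Let $c_1,\dots,c_n\in\R^d$ be distinct and let $\gamma\in[0,1]$. Algorithm~\ref{alg:main} runs in expected time $O(nd\log(2n))$. For every $k\le n$, level $t=t(k)$ has depth $O(\log(2k))$ and $O(k)$ cells in expectation. For every fixed $x\in\R^d$ and every $p\ge1$,
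\[
\big(\E\|x-a_t(x)\|^p\big)^{1/p}\le C_p(1+\ln k)^{1+\gamma}\min_{i\le k}\|x-c_i\| .
\]
\end{theorem}

\begin{proof}
The time, depth and size follow from (P1) and Lemma~\ref{lem:size}, since $4^{t(k)}\le4k$. Let $c=c_i$ attain the minimum and put $r=\|x-c\|$. If $i=1$, Lemma~\ref{lem:memory} gives the result. Otherwise $c$ is in the list of the root. By (P2), it leaves the list of the cell of $x$ no later than stage $t(i)\le t$. It is either deleted or lost.

\emph{Deletion.} The event that slot $e$ is the duel that deletes $c$ on the path of $x$ is determined before slot $e$. These events are disjoint for different $e$. On this event $\Delta_e\le Zr$. By Lemmas~\ref{lem:duel} and~\ref{lem:memory}, deletion contributes at most $C_pr^p$ to $\E\|x-a_t(x)\|^p$.

\emph{Loss.} Let $L_e\in\mathcal F_e$ be the event that $x$ loses $c$ in slot $e$, and let $\sigma_e$ be the scale of that cut at $c$. If the cut is a duel, both contestants lie within $\sigma_e+r$ of $x$, so $\Delta_e\le\sigma_e+r$. If it is a split, its pivot $v$ lies within $\sigma_e+r$ of $x$. The next slot is a duel with challenger $v$, so $\Delta_{e+1}\le Z(\sigma_e+r)$. In both cases Lemmas~\ref{lem:duel} and~\ref{lem:memory} give
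\[
\E\big[\|x-a_t(x)\|^p\one_{L_e}\big]\le C_p\,\E\big[(\sigma_e^p+r^p)\one_{L_e}\big].
\]
The events $L_e$ are disjoint. Summing over $e$, using Lemma~\ref{lem:cut} and~\eqref{eq:avg}, and adding the first case, we obtain
\[
\E\|x-a_t(x)\|^p\le C_pr^p+C_p(r/\varepsilon_i)^p\,\varepsilon_i\sum_{s\le t(i)}m\lambda_s\le C_p(r/\varepsilon_i)^p ,
\]
because $\varepsilon_it(i)\le1$. Finally, $1/\varepsilon_i\le(1+\ln k)^{1+\gamma}$.
\end{proof}

Take the training points as centers, in any order, with $\gamma=0$. Let $a(x)$ be the anchor of the leaf that $x$ reaches. It is always a training point, so Markov's inequality gives the following.

\begin{corollary}
Fix a query $x$ at distance $r$ from its nearest training point $c$, and let $p\ge1$.
\begin{enumerate}
\item If all training points with a label different from that of $c$ are at distance at least $b>0$ from $x$, then $a(x)$ has the label of $c$ except with probability at most $C_p(rh_n/b)^p$.
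\item Flag $x$ as anomalous when $\|x-a(x)\|>b$. If $r>b$, then $x$ is always flagged. Otherwise it is flagged with probability at most $C_p(rh_n/b)^p$.
\end{enumerate}
\end{corollary}

\subsection{Approximation to $k$-Means at Every $k$}

\begin{theorem}\label{thm:kmeans}
Let $V$ be a set of $n$ points in $\R^d$. Each of the following hyperplane trees can be built in expected polynomial time. Each has, for every $2\le k\le n$, a level $\mathcal P_k$ of depth $O(\log k)$, and $\mathcal P_{k+1}$ refines or equals $\mathcal P_k$.
\begin{enumerate}
\item[(a)] A tree such that, for every $k$,
\[
\E|\mathcal P_k|=O(k),\qquad \E\,\mathrm{cost}_V(\mathcal P_k)=O(\log^2k)\,\OPT_k(V).
\]
\item[(b)] For any fixed $\eta\in(0,1]$, a tree such that, with probability at least $3/4$, all $k$ simultaneously satisfy
\[
|\mathcal P_k|=O_\eta(k),\qquad \mathrm{cost}_V(\mathcal P_k)=O_\eta(\log^{2+\eta}k)\,\OPT_k(V).
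\]
\end{enumerate}
\end{theorem}

\begin{proof}
For each $2^j<n$, compute a constant factor approximation to $2^j$-means in polynomial time~\cite{ahmadian}. Move each center to its nearest point of $V$, which multiplies the cost by at most $4$. Concatenate these solutions in order of $j$, append $V$, and remove repetitions. This orders $V$ as $c_1,\dots,c_n$. Run Algorithm~\ref{alg:main} on this order, and for $1\le t\le t(n)$ put
\[
X_t=\sum_{x\in V}\|x-a_t(x)\|^2,\qquad \Phi_t=\sum_{x\in V}\ \min_{i<4^t,\ i\le n}\|x-c_i\|^2 .
\]
Let $\mathcal P_k$ be level $t=t(\min\{4k,n\})$. Then $4^t\le16k$ and $\mathrm{cost}_V(\mathcal P_k)\le X_t$. The first $\min\{4k,n\}$ centers include all of $V$ or the solution for some $2^j\ge k$. Hence $\Phi_t\le C\,\OPT_k(V)$.

Apply Theorem~\ref{thm:main} to the first $\min\{4^t-1,n\}$ centers with exponent $2p$. By Minkowski's inequality,
\begin{equation}\label{eq:moment}
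(\E X_t^p)^{1/p}\le C_p\,t^{2+2\gamma}\,\Phi_t .
\end{equation}
For (a), take $\gamma=0$ and $p=1$, and use Lemma~\ref{lem:size}.

For (b), take $\gamma=\eta/3$ and $p=2/\gamma$. By Markov's inequality, $X_t$ exceeds $4t^\gamma$ times the right side of~\eqref{eq:moment} with probability at most $t^{-2}/16$. These probabilities sum to less than $1/8$. The size bound of Lemma~\ref{lem:size} fails with probability at most $1/8$.
\end{proof}

\paragraph{Intuition behind the bound.} A center meets about $\log k$ cuts. If the tree is to have linear size, each cut can copy it with probability only about $1/\log k$. Copying therefore protects only those queries whose distance to the center is below a $1/\log k$ fraction of the scale of the cut. A query just outside this range is likely to lose its center at some cut, and its squared distance then grows by $\log^2k$. We next show that no choice of hyperplanes avoids this.

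\subsection{Using Arbitrary Hyperplanes}

Let $Y,G,G'$ be independent standard Gaussian vectors in $\R^d$, and let $0<\rho\le1$. Put $X=Y+\rho G$ and $X'=Y+\rho G'$. For a set $A$, define $Q(A)=\Pr[X\in A,\ X'\in A]$.

\begin{lemma}\label{lem:iso}
There is an absolute constant $\theta\in(0,1]$ such that, whenever a hyperplane divides a convex set $A$ into $A_0$ and $A_1$,
\[
Q(A)\ge Q(A_0)+Q(A_1)+\theta\rho\min\{Q(A_0),Q(A_1)\}.
\]
\end{lemma}

\begin{proof}
Assume $Q(A)>0$. Given $X=x$, the vector $X'$ is Gaussian with mean $x/(1+\rho^2)$ and covariance $s^2I$, where $s^2=1+\rho^2-(1+\rho^2)^{-1}\ge\rho^2$. Let
\[
\phi(x)=\Pr[X'\in A_1\mid X=x,\ X'\in A].
\]
Differentiation gives $\nabla\phi(x)=\mathrm{Cov}(\one_{A_1}(X'),X')/((1+\rho^2)s^2)$, with the covariance taken under the same conditioning. By (F2), this conditional law has variance at most $s^2$ in every direction. By Cauchy--Schwarz, $\|\nabla\phi\|\le1/(2s)\le1/(2\rho)$.

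Let $\mu$ be the law of $X$ given that $X,X'\in A$, and set
\[
\delta=\E_\mu|\phi-\one_{A_1}|=\frac{Q(A)-Q(A_0)-Q(A_1)}{Q(A)} .
\]
The density of $\mu$ is proportional to that of $N(0,(1+\rho^2)I)$ times $\one_A(x)\Pr[X'\in A\mid X=x]$. The latter function is log-concave by (F1), so (F2) applies to $\mu$.

Let $F$ be $3\phi-1$ truncated to $[0,1]$. Then $|F-\one_{A_1}|\le3|\phi-\one_{A_1}|$. The gradient of $F$ has norm at most $3/(2\rho)$. It vanishes outside $\{1/3\le\phi\le2/3\}$, a set of $\mu$-measure at most $3\delta$. Hence
\[
\min\{\mu(A_0),\mu(A_1)\}=\min_b\E_\mu|\one_{A_1}-b|\le3\delta+C\,\E_\mu\|\nabla F\|\le C\delta/\rho .
\]
Multiply by $Q(A)$ and use $Q(A)\mu(A_j)\ge Q(A_j)$ for $j=0,1$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\mathcal A$ be a set of nodes of a hyperplane tree of depth at most $H$, none an ancestor of another. Suppose $Q(A)\le\beta$ for all $A\in\mathcal A$. Then for every real $0<\ell\le H$,
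\[
\sum_{A\in\mathcal A}Q(A)\le(1+\theta\rho)^{-\ell}+\beta(eH/\ell)^\ell .
\]
\end{lemma}

\begin{proof}
At each internal node call the child with the smaller value of $Q$ \emph{light}, breaking ties arbitrarily. Let $l(A)$ be the number of light steps from the root to $A$. Lemma~\ref{lem:iso} and induction give $\sum_{A\in\mathcal A}Q(A)(1+\theta\rho)^{l(A)}\le1$. This bounds the contribution of the nodes with $l(A)>\ell$.

A member of $\mathcal A$ is determined by the set of depths of its light steps, because of two nodes with the same set one is an ancestor of the other. So at most $\sum_{j\le\ell}\binom Hj\le(eH/\ell)^\ell$ members have $l(A)\le\ell$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds for all large $k$. Let $H$ be an integer with $\ln k\le H\le k^{1/10}$, let $\Lambda=\ln k/\ln(eH/\ln k)$, and let $2\le K\le e^{c\Lambda}$. There is a finite set $V$ in dimension $O(\log k)$ such that the leaves $\mathcal P$ of any hyperplane tree with depth at most $H$ and at most $Kk$ leaves satisfy
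\[
\mathrm{cost}_V(\mathcal P)\ge c\,(\Lambda/\ln K)^2\,\OPT_k(V).
\]
In particular, the factor is $\Omega(\log^2k)$ when $H=O(\log k)$ and $K=O(1)$.
\end{theorem}

\begin{proof}
Put $d=\lceil100\ln k\rceil$, $\ell=\Lambda/200$, $\beta=k^{-1/10}$ and $\rho=16\ln K/(\theta\ell)$. For small enough $c$ we have $\rho\le1/16$ and $K\le k^{1/40}$. These choices give
\begin{equation}\label{eq:params}
(1+\theta\rho)^{-\ell}\le K^{-8},\qquad (eH/\ell)^\ell\le k^{1/20}.
\end{equation}
For the second bound, write $w=\ln(eH/\ln k)\ge1$ and note that $\ell\ln(eH/\ell)=\frac{w+\ln(200w)}{200w}\ln k$.

\emph{The instance.} Draw $y_1,\dots,y_k$ independently from $N(0,I_d)$. Define
\[
P_i(A)=\Pr_G[y_i+\rho G\in A],\qquad \widehat Q(A)=\frac1k\sum_iP_i(A)^2 .
\]
Then $\widehat Q(A)$ is the conditional expectation, given the $y_i$, of the frequency of $A\times A$ among $k$ independent pairs $(y_i+\rho G_i,\,y_i+\rho G_i')$. Let $A$ range over intersections of at most $H$ halfspaces. By (F3) and Jensen's inequality,
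\[
\E\sup_A|\widehat Q(A)-Q(A)|\le C\sqrt{dH\ln k/k}=o(k^{-2/5}).
\]
The chi-squared tail bound gives $\Pr[\|y_i-y_j\|<\sqrt d]\le e^{-d/16}\le k^{-6}$ for $i\neq j$. We can therefore fix the $y_i$ so that they are pairwise at distance at least $\sqrt d$ and the supremum is at most $k^{-2/5}$. Let $\nu$ be the law of $x=y_I+\rho G$, with $I$ uniform in $\{1,\dots,k\}$.

\emph{The tree rarely identifies $I$.} Consider a tree as in the statement, with any representative $z_A$ at each leaf $A$. Let $i(A)$ index a point $y_i$ nearest to $z_A$. The probability that the leaf $A$ of $x$ has $i(A)=I$ is
\[
S=\frac1k\sum_{A}P_{i(A)}(A).
\]
Call a node \emph{big} if $Q(A)>\beta$. The root is big, and at most $1/\beta$ disjoint nodes can be big. So big leaves contribute at most $1/(\beta k)$ to $S$.

Let $\mathcal A$ consist of the nodes that are not big but have a big parent. Then $|\mathcal A|\le2H/\beta\le2k^{1/5}$, and every leaf that is not big lies in a member of $\mathcal A$. The function $\widehat Q$ is superadditive on disjoint sets. By Lemma~\ref{lem:stab} and~\eqref{eq:params}, its sum over these leaves is at most
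\[
\sum_{A\in\mathcal A}\widehat Q(A)\le K^{-8}+k^{-1/20}+2k^{-1/5}.
\]
There are at most $Kk$ leaves, and $P_{i(A)}(A)^2\le k\widehat Q(A)$. For large $k$, Cauchy--Schwarz now gives
\[
S\le k^{-9/10}+\sqrt{K\big(K^{-8}+k^{-1/20}+2k^{-1/5}\big)}\le\frac14 .
\]

\emph{The cost.} If $i(A)\ne I$, then $\|z_A-y_I\|\ge\sqrt d/2$. Also $\rho\|G\|\le\sqrt d/4$ with probability at least $15/16$. So for every such tree and all representatives,
\begin{equation}\label{eq:far}
\Pr_{x\sim\nu}\big[\|x-z_{\mathrm{leaf}(x)}\|\ge\sqrt d/4\big]\ge2/3 .
\end{equation}
The events in~\eqref{eq:far} are Boolean combinations of a bounded number of halfspaces and balls, so they form a class of finite VC dimension. A large enough sample $V$ from $\nu$ therefore has two properties with positive probability: each of these events contains half of $V$, and $\OPT_k(V)\le2\rho^2d|V|$. Then $\mathrm{cost}_V(\mathcal P)\ge d|V|/32\ge\OPT_k(V)/(64\rho^2)$.
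\end{proof}

The same instance shows that Theorem~\ref{thm:main} with $\gamma=0$ is optimal for every $p\ge1$. A random tree for the centers $y_1,\dots,y_k$ with depth $O(\log k)$ and expected size $O(k)$ has size $O(k)$ with probability at least $1/2$. By~\eqref{eq:far}, its expected error on a query from $\nu$ is at least $\sqrt d/12$. The mean distance to the nearest center is at most $\rho\sqrt d$, and $\rho=O(1/\log k)$. So some fixed query suffers a factor $\Omega(\log k)$.

\subsection{Hierarchical Clustering Cost}

Suppose now that $V$ consists of unit vectors with nonnegative inner products, as in~\cite{doshi}. Dasgupta's cost of a tree is $\sum_{\{x,y\}\subset V}\ip xy\,|V\cap A_{xy}|$, where $A_{xy}$ is the smallest cell that contains both $x$ and $y$. Its optimum is taken over all hierarchies on $V$. We show that keeping this cost low can force inaccurate lookups. To cover searches that scan a bucket, we let each leaf store any set of \emph{candidate} answers.

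\begin{theorem}\label{thm:conflict}
For every large integer $q$ there are a set $V$ of $n=q^{12}$ unit vectors and a finite set of unit queries, all with nonnegative coordinates, with the following properties. Every query is within $\sqrt2/q$ of $V$. Every hyperplane tree of depth at most $q^3$, whose leaves store at most $nq/12$ candidates in total, satisfies at least one of the following.
\begin{enumerate}
\item Its Dasgupta cost is at least $q/25$ times the optimum.
\item For at least $1/8$ of the queries, the leaf reached has no candidate at distance less than $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take orthonormal vectors $e_i,e'_i$ for $i\le q^6$ and $e''_g$ for $g\le q^2$. For each of the $n$ pairs $a=(i,j)$ and each \emph{color} $g$, define the query
\[
x_{a,g}=\sqrt{1-q^{-2}}\ \frac{e_i+e'_j}{\sqrt2}+\frac{e''_g}{q}.
\]
Give each pair $a$ an independent uniform color $\chi(a)$, and let $V=\{x_{a,\chi(a)}\}$. Queries with the same $a$ are within $\sqrt2/q$ of each other. Queries with different $a$ are more than $2/3$ apart.

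Let $A$ range over intersections of at most $q^3$ halfspaces. By (F3) there are $\exp(O(q^9\log q))$ sets of the form $\{a:x_{a,g}\in A\}$. If such a set has fewer than $n/2$ elements, then by the Chernoff bound the probability that more than $0.6q^{10}$ of them have color $g$ is $\exp(-\Omega(q^{10}))$. A union bound lets us fix $\chi$ so that this never happens, and so that every color class has between $0.9q^{10}$ and $1.1q^{10}$ points. Consequently:
\begin{itemize}
\item[$(*)$] A cell that contains $3/4$ of the class of color $g$ contains at least $n/2$ of the queries $x_{a,g}$.
\end{itemize}

Consider a hierarchy that first separates the color classes. The coordinates $e_i,e'_j$ contribute total similarity at most $q^{18}/2$, and hence cost at most $q^{30}/2$. The color coordinates contribute cost at most $q^2\cdot q^{-2}(1.1q^{10})^3/2$. So the optimum is at most $1.2q^{30}$.

Now take a tree as in the statement. Call a node \emph{small} if it contains at most $q^{11}$ points of $V$. Call a color $g$ \emph{intact} if some maximal small node $A_g$ contains at least $3/4$ of its class.

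Suppose that at least half of the colors are not intact. In such a class, of size $N$, each point shares no small node with at least $N/4$ of the others. Each of these pairs has similarity at least $q^{-2}$. The cost of the tree is therefore at least
\[
\frac{q^2}2\cdot\frac{(0.9q^{10})^2}8\cdot q^{-2}\cdot q^{11}\ge0.05\,q^{31},
\]
which gives the first alternative.

Otherwise at least half of the colors are intact. By $(*)$, there are at least $nq^2/4$ queries $x_{a,g}$ with $g$ intact and $x_{a,g}\in A_g$. A small node equals $A_g$ for at most $q^{11}/(0.675q^{10})\le1.5q$ colors. A candidate is at distance less than $1/3$ from queries with at most one value of $a$. So each stored candidate serves at most $1.5q$ of these queries, and all candidates together serve at most $nq^2/8$. At least $nq^2/8$ of the $nq^2$ queries remain, which gives the second alternative.
\end{proof}

On this instance either goal can be met alone. Theorem~\ref{thm:main} gives accurate lookups. Separating the colors takes hyperplane depth $O(\log n)$, and its cost is within a constant of the optimum, because a unit clique on $N$ vertices costs at least $(N^3-N)/3$ in any hierarchy~\cite{dasgupta}.

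\subsection{Time Complexities v/s Cost}

Table~\ref{tab:compare} compares the guarantees for $k$-means. Once the centers are ordered, our expected build time is $O(nd\log n)$, the same order as for the random hyperplane rule of~\cite{doshi}. Nearest neighbor lookup works with any order. Only Theorem~\ref{thm:kmeans} needs the additional calls to a $k$-means algorithm.

\begin{table}[htb]
\centering
\caption{Number of cells, query time and cost relative to $\OPT_k$. A star marks a row whose size and cost are expectations.}
\label{tab:compare}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \textbf{Cells} & \textbf{Query time} & \textbf{Factor} & \textbf{Values of $k$}\\
\hline
Flat $k$-means \cite{ahmadian} & $k$ & $O(dk)$ & $O(1)$ & one\\
Axis-parallel tree$^*$ \cite{ms} & $(1+\delta)k$ & $O(k)$ & $O(\delta^{-1}\log^2k\log\log k)$ & one\\
\hline
Theorem~\ref{thm:kmeans}(a)$^*$ & $O(k)$ & $O(d\log k)$ & $O(\log^2k)$ & all\\
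Theorem~\ref{thm:kmeans}(b) & $O_\eta(k)$ & $O(d\log k)$ & $O_\eta(\log^{2+\eta}k)$ & all at once\\
Theorem~\ref{thm:lower} & $O(k)$ & $O(\log k)$ tests & $\Omega(\log^2k)$ & even one\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For hyperplane trees with $O(k)$ cells, the worst-case price of logarithmic lookup for $k$-means is $\Theta(\log^2k)$. In expectation, asking one hierarchy to serve every $k$ changes this price by only a constant factor. The same hierarchy gives guarantees for classification and anomaly detection by a single descent, and in the worst case these guarantees cannot be combined with a low Dasgupta cost.

The constants in our analysis are large, and we have not evaluated the construction experimentally. The query guarantees assume that the query is chosen independently of the tree. It remains open whether $\eta$ can be taken to be zero in Theorem~\ref{thm:kmeans}(b), and whether the hierarchy can be maintained efficiently as points arrive.

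\end{document}
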